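# Lattice Fourier Features Are Optimal on Every Convex Planar Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrature Fourier features speed up Gaussian process (GP) regression by replacing a spectral density with finitely many weighted frequencies. Successive rules have lowered the number of features, but it has not been known how low that number can go. We determine it, with the sharp leading constant, on every convex planar domain. Our main result is that a positive trigonometric quadrature rule in two dimensions, exact on a symmetric convex body $K$, has at least $\Delta(K)$ nodes, where $\Delta(K)$ is the critical determinant. Lattice rules are therefore asymptotically optimal among all positive rules, for every such $K$. For the squared exponential kernel with small length-scale $\theta$ on a convex planar domain $X$, we deduce that uniform error $\epsilon$ is attainable with
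$$(1+o(1))\,\frac{\Delta(X-X)}{2\pi\theta^2}\,\log\frac{\theta}{\epsilon}$$
features and no fewer, whenever $1\ll\log(\theta/\epsilon)\ll\theta^{-2}$. For spectral approximation, the best Fourier features exceed the best unrestricted features in number by a factor tending to the reciprocal of the lattice packing density of $X$. The results also hold on space-time cylinders over planar domains.

## 1 INTRODUCTION

Gaussian processes are a standard model for spatial and spatio-temporal data (Rasmussen and Williams, 2006). Exact inference has cubic cost in the sample size. A common remedy is to approximate the kernel by a finite Fourier feature map, so that the cubic cost falls on the number of features instead.

There are two main ways to choose the frequencies. Random Fourier Features (RFF; Rahimi and Recht, 2007) sample them from the spectral density and converge at the Monte Carlo rate. Quadrature Fourier Features take them from a deterministic rule (Dao et al., 2017; Mutný and Krause, 2018; Shustin and Avron, 2022). Li et al. (2024) observed that Gaussian rules use many features at small length-scales. Their Trigonometric Quadrature Fourier Features (TQFF) require exactness on cosines instead of polynomials. In several dimensions they use tensor products, and they suggest looking for more economical rules.

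This raises the question of how few features any rule can use. Tensor products are not the only competitors, since the frequencies may form a skew lattice or an irregular set with unequal weights. Counting dimensions gives a lower bound and lattices give an upper bound, but the two differ for most domains, already in the plane.

We close this gap for all convex planar domains. Theorem 1 shows that lattices are optimal for trigonometric quadrature. Theorem 2 gives the optimal number of features for GP kernel approximation. Both rest on a new lower bound for positive quadrature rules, together with an explicit geometric construction that makes it sharp for every planar norm.

## 2 BACKGROUND

We write $e(t)=e^{2\pi it}$, and $|Y|$ for the volume of a set $Y$. For a measure or function $\rho$ on frequency space, let $\check\rho(\tau)=\int e(\xi\cdot\tau)\,d\rho(\xi)$. The inputs lie in a convex body $X\subset\mathbb R^d$, so their differences lie in the symmetric convex body $K=X-X$.

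### 2.1 Fourier Feature Approximation

The squared exponential (SE) kernel and its spectral density are
$$k_\theta(\tau)=e^{-|\tau|^2/2\theta^2}=\check p_\theta(\tau),\qquad p_\theta(\xi)=(2\pi\theta^2)^{d/2}e^{-2\pi^2\theta^2|\xi|^2}.$$
A *Fourier kernel with $N$ features* is a function
$$\tilde k(\tau)=\sum_{j=1}^N a_j\,e(\xi_j\cdot\tau),\qquad a_j>0,\quad \xi_j\in\mathbb R^d. \tag{1}$$
The usual real feature map, with $S$ cosines and $S$ sines, has this form with $N\le 2S$. This includes RFF, Gaussian quadrature features, TQFF and learned frequencies.

We use two error criteria. Let $T_Y[h]$ be the integral operator on $L^2(Y)$ with kernel $h(x-y)$, and put $\mathcal K=T_X[k_\theta]$ and $\tilde{\mathcal K}=T_X[\tilde k]$.

- **Uniform error $\epsilon$:** $|\tilde k-k_\theta|\le\epsilon$ on $K$. This is the criterion of Li et al. (2024).
- **Spectral error $\eta$ at noise level $\lambda$:**
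$$-\eta(\mathcal K+\lambda I)\preceq\tilde{\mathcal K}-\mathcal K\preceq\eta(\mathcal K+\lambda I). \tag{2}$$

Condition (2) is the operator form of the criterion of Avron et al. (2017). For $n$ uniformly spread observations, $\lambda$ corresponds to the noise variance times $|X|/n$. The condition makes sense for any positive semidefinite $\tilde{\mathcal K}$, so it allows a comparison with features that are not sinusoids.

### 2.2 Trigonometric Quadrature and Lattice Rules

A *positive rule* on the torus $\mathbb R^d/\mathbb Z^d$ consists of nodes $\xi_1,\dots,\xi_N$ and weights $a_j>0$. It is *exact on $K$* if $\sum_j a_j=1$ and
$$\sum_{j}a_j\,e(n\cdot\xi_j)=0\qquad\text{for all nonzero } n\in\mathbb Z^d\cap\operatorname{int}K.$$

A lattice $L$ is *admissible* for $K$ if $L\cap\operatorname{int}K=\{0\}$. The *critical determinant* $\Delta(K)$ is the least determinant of an admissible lattice. The minimum is attained, and a minimizer is called a *critical lattice* (Gruber and Lekkerkerker, 1987). Admissibility means that the translates $X+l$, $l\in L$, do not overlap. Hence
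$$\Delta(K)=|X|/\delta_{\rm lat}(X),$$
where $\delta_{\rm lat}(X)$ is the lattice packing density of $X$.

If $L\subset\mathbb Z^d$ is admissible and $L^*$ is its dual, then equal weights on $L^*/\mathbb Z^d$ give a rule with $\det L$ nodes that is exact on $K$. This is a *lattice rule*.

## 3 RELATED WORK

**Fourier features for GPs.** Uniform upper bounds are known for RFF (Sriperumbudur and Szabó, 2015), Gaussian quadrature (Dao et al., 2017; Mutný and Krause, 2018) and Cartesian grids (Barnett et al., 2023). Avron et al. (2017) obtain spectral approximations by sampling from modified frequency distributions, and prove a lower bound for classical RFF. Our lower bounds cover all choices of frequencies and positive weights. Our upper bound combines the Poisson summation analysis of Barnett et al. with sparsification of the high frequencies. The latter idea is familiar from nonlinear trigonometric approximation (DeVore and Temlyakov, 1995).

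**Minimal quadrature and packing.** The link between lattice rules and lattice packings is classical; see Kuperberg (2006), who traces it to Frolov. For general rules, dimension counting gives the lower bound $2^{-d}|K|$. Its Euclidean counterpart comes from Landau (1967); see also Björklund (2026). This bound matches $\Delta(K)$ only when $K$ tiles, as it does for total trigonometric degree in the plane (Cools and Sloan, 1996).

Recent work uses the linear program of Cohn and Elkies (2003). Cohen et al. (2026) use it to bound the spectral gap of a point process, sharply in dimensions 8 and 24. Combined with the computer-assisted certificate of OpenAI (2026), their bound is also sharp for the disc. Huang (2026) places the redundancy of asymptotically isometric polynomial sampling between linear programming and lattice packing bounds, and shows that it vanishes exactly in the tiling case. The preprint arXiv:2612.28816 (Theorem 13.1) gives a chain of inequalities for exponential sampling on planar convex bodies, ending at the lattice bound. To our knowledge, equality with the lattice bound was known only for special bodies. We prove it for all planar ones, without the Cohn–Elkies program.

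Rogers (1951) proved that no translative packing of a planar convex body is denser than the best lattice packing. His theorem does not give ours, because a general quadrature rule does not produce a packing. Our lower bound multiplies two clique inequalities, as in Lovász and Schrijver (1991), and applies the product to noncommuting projections. The geometric construction starts from the classical Reuleaux triangle of a normed plane.

## 4 OPTIMALITY OF LATTICE FOURIER FEATURES

All proofs are given in Appendix A.

### 4.1 Domain Assumption

**Assumption 1.** Either $d=2$ and $X$ is any convex body, or $X=X_0\times[0,1]^{d-2}$ with $X_0$ a planar convex body.

No symmetry or smoothness is required. Every symmetric planar convex body $K$ is covered, by taking $X=K/2$.

### 4.2 Two-Set Certificates

**Definition 1 (Certificate).** A *certificate* for $K$ consists of compact sets $A,B$ and a finite positive measure $W$ on $A$ such that

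1. $A-A\subset K$, $B-B\subset K$ and $|A\cap B|=0$;
2. $|A\cap(B+n)|\le W(B+n)$ for every $n\in\mathbb R^d\setminus K$.

Its *value* is $|A|+|B|-W(A)$. Let $\kappa(K)$ be the supremum of these values.

Like $\Delta$, the quantity $\kappa$ is monotone in $K$ and satisfies $\kappa(rK)=r^d\kappa(K)$.

The dimension bound uses one set whose feature vectors are orthonormal. A certificate uses two such sets, and the measure $W$ controls the overlap of their spans through Bessel's inequality.

**Proposition 1 (Exact Counting Bound).** In any dimension, a positive rule that is exact on $K$ has at least $\kappa(K)$ nodes.

Kernel approximation needs a version that tolerates errors.

**Proposition 2 (Stable Counting Bound).** Let $\Omega$ run through centered balls of volume $V\to\infty$. For each, let $\phi$ be a Fourier kernel with $N$ features such that $\int_K|\phi-\check 1_\Omega|^2=o(V)$. Then $\liminf N/V\ge\kappa(K)$.

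The central fact is that these bounds lose nothing in the plane.

**Proposition 3 (Sharp Certificates).** Under Assumption 1, $\kappa(K)\ge\Delta(K)$.

### 4.3 Minimal Trigonometric Quadrature

**Theorem 1 (Lattice Rules Are Optimal).** Let Assumption 1 hold.

(a) Every positive rule that is exact on $K$ has at least $\Delta(K)$ nodes. As $r\to\infty$, the least number of nodes of a positive rule exact on $rK$ is $\Delta(K)r^d+O(r^{d-1})$, and lattice rules achieve this count.

(b) Let $\mu$ be a positive tempered measure on $\mathbb R^d$ with $\check\mu=\delta_0$ on $\operatorname{int}K$. Then
$$\liminf_{R\to\infty}\frac{\#\big(\operatorname{supp}\mu\cap\{|\xi|\le R\}\big)}{|\{|\xi|\le R\}|}\ge\Delta(K).$$
Equality holds for suitably normalized counting measure on the dual of a critical lattice.

The lower bound in (a) has no error term. If $K$ has a critical lattice inside $\mathbb Z^d$, the corresponding rule is exactly minimal among positive rules. Part (b) covers positive quadrature of bandlimited functions and weighted tight frames of exponentials for $L^2(X)$.

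### 4.4 Sharp Feature Counts for Kernel Approximation

Let
$$\Omega_\ell=\{\xi:2\pi^2\theta^2|\xi|^2\le\ell\},\qquad V_\ell=|\Omega_\ell|=\frac1{\Gamma(1+d/2)}\Big(\frac{\ell}{2\pi\theta^2}\Big)^{d/2}.$$

**Theorem 2 (Optimal Number of Features).** Let Assumption 1 hold, and let $\theta\to0$, $\ell\to\infty$ and $\theta^2\ell\to0$.

(a) Let $\epsilon=\theta^{d/2}e^{-\ell}$. The least number of features of a Fourier kernel with uniform error $\epsilon$ is $(1+o(1))\Delta(K)V_\ell$.

(b) Let $\lambda=p_\theta(0)e^{-\ell}$, and let $\eta\to0$ with $\log(1/\eta)=o(\ell)$. The least number of features of a Fourier kernel satisfying (2) is $(1+o(1))\Delta(K)V_\ell$. The least rank of an arbitrary positive semidefinite operator satisfying (2) is $(1+o(1))|X|V_\ell$. The ratio of the two tends to $1/\delta_{\rm lat}(X)$.

Real feature maps attain both Fourier counts. Their frequencies are the points of the dual of a slightly dilated critical lattice that lie in a ball. Part (a) also uses a sparse selection of lattice points outside that ball.

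## 5 EXAMPLES

In the plane, Theorem 2(a) gives the formula in the abstract. Known packing densities give the following limits in Theorem 2(b).

| Domain $X$ | Fourier features per unrestricted feature |
|---|---|
| Parallelogram or symmetric hexagon | $1$ |
| Ellipse | $2\sqrt3/\pi\approx1.103$ |
| Regular octagon | $(3+\sqrt2)/4\approx1.104$ |
| Triangle | $3/2$ |

Since $\delta_{\rm lat}\ge2/3$ in the plane (Fáry, 1950), the ratio never exceeds $3/2$.

For a comparison with existing rules, take $X=[0,1]^2$. Suppose TQFF is truncated where the spectral tail has mass of order $\epsilon$, and is made exact up to the largest lag. It then uses $2\log(1/\epsilon)/(\pi\theta)^2$ features to leading order, as does the grid of Barnett et al. (2023). This exceeds the optimum by the factor
$$\frac4\pi\cdot\frac{\log(1/\epsilon)}{\log(\theta/\epsilon)}.$$
At $\epsilon=\theta^2$ the factor is $8/\pi\approx2.55$. Our construction achieves this saving asymptotically, and no Fourier feature map achieves more.

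## 6 DISCUSSION

On convex planar domains, optimizing frequencies and weights cannot improve on lattices at leading order. The cost of using sinusoids instead of kernel eigenfunctions is set by how densely the domain packs.

The results have limits. The weights must be positive, as they are in any feature map of the form (1). Theorem 2 is asymptotic and specific to the SE kernel, and we report no finite-size experiments. For a general convex body with $d\ge3$, our proofs only place the leading constant between $\kappa(K)$ and $\Delta(K)$. It remains open which three-dimensional bodies have sharp certificates.

# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 1

Fix $\beta<1$ and a certificate $(A,B,W)$ for $\beta K$. For $n\in\mathbb Z^d$, let
$$z_n=\big(\sqrt{a_j}\,e(n\cdot\xi_j)\big)_j\in\mathbb C^N,\qquad \psi(n)=|\langle z_n,z_0\rangle|^2.$$
Then $|\langle z_n,z_m\rangle|^2=\psi(n-m)$. If $Y-Y\subset\beta K$, exactness makes the vectors $z_n$, $n\in Y\cap\mathbb Z^d$, orthonormal. Let $\Pi_Y$ be the orthogonal projection onto their span.

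A product of two positive semidefinite matrices has nonnegative trace, so
$$\operatorname{tr}\big[(I-\Pi_{A+x})(I-\Pi_{B+x})\big]\ge0.$$
Expanding and averaging over $x\in[0,1)^d$ gives
$$N\ge|A|+|B|-\sum_{n\in\mathbb Z^d}\psi(n)\,|A\cap(B+n)|.$$
The term $n=0$ vanishes because $|A\cap B|=0$. The other terms with $n\in\beta K$ vanish by exactness. By property 2, the sum is at most
$$\sum_n\psi(n)W(B+n)=\int\sum_{n\in(y-B)\cap\mathbb Z^d}|\langle z_n,z_0\rangle|^2\,dW(y)\le W(A).$$
The last step is Bessel's inequality for the orthonormal family indexed by $y-B$. Thus $N\ge\beta^d\kappa(K)$. Let $\beta\to1$. ∎

### A.2 Proof of Proposition 2

Write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For every bounded measurable set $Y$,
$$\|T_Y[h]\|_{\rm HS}^2=\int|Y\cap(Y+\tau)|\,|h(\tau)|^2d\tau,\qquad 0\preceq T_Y[\check1_\Omega]\preceq I. \tag{3}$$
By Plancherel and scaling, $|\check1_\Omega|^2/V$ is an approximate identity. Hence, for continuous $F$,
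$$\int_KF|\phi|^2=\int_KF|\check1_\Omega|^2+o(V)=(F(0)+o(1))V. \tag{4}$$
Passing to a subsequence, we may assume $N=O(V)$.

**Total mass.** Let $m=\phi(0)$ and $Y=K/2$. Since $T_Y[\phi]\succeq0$, equations (3) and (4) give
$$m|Y|=\operatorname{tr}T_Y[\phi]\ge\operatorname{tr}\big(T_Y[\phi]\,T_Y[\check1_\Omega]\big)=\|T_Y[\check1_\Omega]\|_{\rm HS}^2+o(V)=(|Y|+o(1))V.$$
So $m\ge(1-o(1))V$.

**Smoothing the certificate.** Fix $\beta<1$, a certificate for $\beta K$ of value $\gamma>0$, and $0<\delta<(1-\beta)/2$. Let $\rho$ be the uniform probability density on $\delta K$, and set
$$A'=A+\delta K,\qquad f=(1_A\,dx-W)*\rho,\qquad F(\tau)=\int_{B+\tau}f.$$
Then $A'-A'\subset K$. The function $f$ is bounded and supported in $A'$, with $f\le1_{A'}$ and $\int f+|B|=\gamma$. The function $F$ is continuous, and $F(0)\le|A'\cap B|$. Property 2 gives $F\le0$ outside $K$.

**The trace inequality.** Write $\phi$ as in (1). Let $z(x)=(\sqrt{a_j}\,e(\xi_j\cdot x))_j$ and $Z_h=\int h(x)z(x)z(x)^*dx$. Then $\operatorname{tr}Z_h=m\int h$, and
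$$\operatorname{tr}(Z_hZ_{h'})=\iint h(x)h'(y)|\phi(x-y)|^2dx\,dy.$$
By (4), both $Z_f$ and $Z_{1_B}$ have Hilbert–Schmidt norm $O(\sqrt V)$, and
$$\operatorname{tr}(Z_fZ_{1_B})=\int F|\phi|^2\le\int_KF|\phi|^2=(F(0)+o(1))V.$$

For $Y\in\{A',B\}$, let $E_Y$ be the positive part of $Z_{1_Y}-I$. The matrix $Z_{1_Y}$ has the same nonzero eigenvalues as $T_Y[\phi]$. If $\varphi$ is a unit eigenvector of $T_Y[\phi]$ with eigenvalue $t>1$, then (3) gives $t-1\le\langle T_Y[\phi-\check1_\Omega]\varphi,\varphi\rangle$. Summing squares over orthonormal eigenvectors gives
$$\|E_Y\|_{\rm HS}\le\|T_Y[\phi-\check1_\Omega]\|_{\rm HS}=o(\sqrt V).$$
Both $I+E_{A'}-Z_f$ and $I+E_B-Z_{1_B}$ are positive semidefinite. In the trace of their product, every term containing an $E_Y$ is $o(V)$ by Cauchy–Schwarz. Therefore
$$0\le N-\gamma m+|A'\cap B|\,V+o(V).$$
This shows $\liminf N/V\ge\gamma-|A'\cap B|$. As $\delta\to0$, we have $|A'\cap B|\to|A\cap B|=0$. Take the supremum over certificates and let $\beta\to1$. ∎

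### A.3 Proof of Proposition 3

It suffices to treat $d=2$. Indeed, let $(A,B,W)$ be a certificate for $K_0=X_0-X_0$, and let $Q=[0,1]^{d-2}$. Then $(A\times Q,\,B\times Q,\,W\otimes1_Q\,dx)$ is a certificate for $K$ with the same value. Product lattices give $\Delta(K)\le\Delta(K_0)$.

We may also assume that $K$ is strictly convex, by approximating from inside and using monotonicity and scaling. Let $\|\cdot\|$ be the norm with unit ball $K$. Write $[x,y]=\det(x,y)$ and $\Delta=\Delta(K)$.

#### A.3.1 Necessary Results

**(F1)** If an arc of $\partial K$ subtends an angle at most $\pi$ at the origin, then the chord of any subarc has norm at most that of the chord of the whole arc. This is the monotonicity lemma for normed planes (Martini et al., 2001), applied at each endpoint.

**(F2)** For $z\ne0$, the set $\partial K\cap(K+z)$ is empty, a point, or a closed arc subtending less than $\pi$. Its endpoints form the set $\partial K\cap(\partial K+z)$.

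To see this, note that $x\in\partial K$ lies in $K+z$ exactly when it is the forward end of a chord parallel to $z$ of length at least $|z|$. The length of these chords is a strictly concave function of their offset, and it vanishes at the two extreme offsets.

**(F3)** If $p,q$ are independent, $\|p\|=\|q\|=1$ and $\|p\pm q\|\ge1$, then $|[p,q]|\ge\Delta$.

Indeed, for integers $a\ge b\ge1$,
$$\|ap\pm bq\|\ge a\|p\pm q\|-(a-b)\|q\|\ge b\ge1.$$
The case $b\ge a$ is symmetric. So $p$ and $q$ generate an admissible lattice.

#### A.3.2 Construction

Fix $u\in\partial K$. Let $v$ be the counterclockwise end of the arc $\partial K\cap(K+u)$, and let $w=v-u\in\partial K$. Then
$$D:=[u,v]=[u,w]=[v,w]>0,$$
so $u,v,w,-u$ lie on $\partial K$ in counterclockwise order. Since $\|u-v\|=1$ and $\|u+v\|=\|2v-w\|\ge1$, (F3) gives $D\ge\Delta$.

Cut the lens $K\cap(K+u)$ along the segment from $0$ to $u$:
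$$A=K\cap(K+u)\cap\{x:[u,x]\ge0\},\qquad B=u-A.$$
Thus $A\cup B$ is the lens, and $A\cap B$ is the segment, which we call the *base*. By (F2), $\partial A$ consists of the base and two arcs:

- $\Gamma_1$, the arc of $\partial K$ from $u$ to $v$;
- $\Gamma_2$, the arc of $\partial K+u$ from $v$ to $0$. This is the translate by $u$ of the arc of $\partial K$ from $w$ to $-u$.

For $E\subset\Gamma_1$, let $W_1(E)$ be twice the area swept by the segments joining $u$ to points of $E$. For $E\subset\Gamma_2$, let $W_2(E)$ be twice the area swept by the segments joining $0$ to points of $E$. Define the positive measure
$$W=W_1+W_2+(D-\Delta)\,\delta_v.$$
Put $\alpha_i=|\operatorname{conv}\Gamma_i|$. Then $|A|=|B|=D/2+\alpha_1+\alpha_2$ and $W(A)=2\alpha_1+2\alpha_2+D-\Delta$. Hence
$$|A|+|B|-W(A)=\Delta.$$
It remains to check the two properties in Definition 1.

#### A.3.3 Property 1

Since $A=\operatorname{conv}(\Gamma_1\cup\Gamma_2)$, it suffices to bound distances between points of the two arcs. Two points on the same arc are within distance 1, by (F1).

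For $x\in\Gamma_1$ and $y\in\Gamma_2$, the quadrilateral $0,u,x,y$ is convex, possibly degenerate. Its diagonals have norms $\|x\|=\|y-u\|=1$. The triangle inequality at their crossing point gives $\|u\|+\|x-y\|\le2$. Hence $\|x-y\|\le1$.

So $A-A=B-B\subset K$. Also $|A\cap B|=0$.

#### A.3.4 Property 2

Let $\|n\|>1$ and $R=A\cap(B+n)$. We may assume that $R$ has interior. The point reflection $\iota(x)=n+u-x$ swaps $A$ and $B+n$. So $R$ is a convex body symmetric about $c=(n+u)/2$.

By property 1, $B+n$ misses $B$, and hence misses the base. Put $E_i=\Gamma_i\cap(B+n)$. Then
$$\partial R=E_1\cup E_2\cup\iota E_1\cup\iota E_2. \tag{5}$$

*Each $E_i$ is connected.* Since $A$ misses $A+n$, we have $E_i=\Gamma_i\cap(K+n)\cap(K+n+u)$. The four points $0,u,n,n+u$ are distinct. By (F2), $E_i$ is an intersection of arcs on one translate of $\partial K$, each subtending less than $\pi$. So it is empty, a point or an arc.

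*The four sets in (5) overlap in finitely many points.* They lie on translates of $\partial K$ centered at $0$, $u$, $n+u$ and $n$, so (F2) applies.

It follows that the angles subtended at $c$ by $E_1$ and $E_2$ add up to $\pi$.

**Case 1: one angle is zero.** The other arc $E_i$ is then half of $\partial R$. Its convex hull lies in the region swept in the definition of $W_i(E_i)$. Hence
$$|R|=2|\operatorname{conv}E_i|\le W_i(E_i)\le W(B+n).$$

**Case 2: both angles are positive.** Now $E_1$ and $\iota E_1$ are disjoint, and $E_2$ fills one of the two gaps between them. So $E_2$ touches $E_1$, which can only happen at $v$.

Thus $E_1$ runs from some point $p$ to $v$, and $E_2$ runs from $v$ to some point $q+u$. Here $p$ lies on the arc of $\partial K$ from $u$ to $v$, and $q$ lies on the arc from $w$ to $-u$. The union $E_1\cup E_2$ is half of $\partial R$, so $\iota p=q+u$. That is,
$$n=p+q.$$

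Let $\alpha=2|\operatorname{conv}E_1|+2|\operatorname{conv}E_2|$. Half of $R$ consists of these two convex hulls and the triangle $p,v,q+u$. Therefore
$$|R|=\alpha+[v-p,\,q-w]=\alpha+[v,q]+[p,w]-[p,q]-D.$$
The regions defining $W_1(E_1)$ and $W_2(E_2)$ consist of the same convex hulls and the triangles $u,p,v$ and $0,v,q+u$. Including the atom at $v$,
$$W(B+n)=\alpha+[p-u,\,w]+[v,\,q+u]+D-\Delta=\alpha+[p,w]+[v,q]-D-\Delta.$$
Subtracting gives
$$W(B+n)-|R|=[p,q]-\Delta. \tag{6}$$

We have $p\ne u$, because $B+n$ misses the base. Hence $[p,q]>0$. The arc from $p$ to $q$ contains the arc from $v$ to $w$, so (F1) gives $\|p-q\|\ge\|v-w\|=1$. Also $\|p+q\|=\|n\|>1$. By (F3), the right side of (6) is nonnegative. ∎

### A.4 Proof of Theorem 1

**(a)** The lower bound follows from Propositions 1 and 3.

For the upper bound, fix a basis of a critical lattice $L_0$. Rounding $t$ times this basis to integer vectors gives a basis of $(tI+E)L_0\subset\mathbb Z^d$ for large $t$. In the norm of $K$, the matrix $E$ has operator norm at most a constant $C$ independent of $t$. With $t=r+C$, this lattice is admissible for $rK$ and has determinant $\Delta(K)r^d+O(r^{d-1})$.

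**(b)** We may assume that $\operatorname{supp}\mu$ is locally finite. Fix $\beta<1$. Let $\chi\ge0$ be smooth and supported in the unit ball, and put $\chi_R=\chi(\cdot/R)$.

The tempered distribution $\check\mu-\delta_0$ vanishes on $\operatorname{int}K$. Outside any neighborhood of the origin, $\check\chi_R$ tends to zero in every Schwartz seminorm. Hence
$$(\chi_R\mu)^\vee-\check\chi_R=\check\chi_R*(\check\mu-\delta_0)\to0\quad\text{uniformly on }\beta K.$$
Let $\chi$ tend in $L^2$ to the indicator of the unit ball, sufficiently slowly as $R\to\infty$. Then $\phi=(\chi_R\mu)^\vee$ satisfies the hypothesis of Proposition 2 on $\beta K$, with $\Omega=\{|\xi|\le R\}$. With Proposition 3 this gives density at least $\beta^d\Delta(K)$. Let $\beta\to1$. The equality statement is Poisson summation. ∎

### A.5 Proof of Theorem 2: Lower Bounds

We reweight the frequencies so that they approximate a flat spectral density, and then apply Proposition 2.

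#### A.5.1 Flattening the Spectral Density

Translate $X$ so that $0\in\operatorname{int}X$. Fix $\beta<1$, and put $X'=\beta X$, $\Omega=\Omega_{\beta\ell}$ and $V=|\Omega|=\beta^{d/2}V_\ell$. Set
$$\ell_*=\ell+\log(1/\theta),\qquad \sigma^2=\theta/\sqrt{\ell_*},\qquad s^2=\sigma^2+\theta^2/2,\qquad c=s^2/\sigma^2.$$
Since $\theta^2\ell_*\to0$, we have $\sigma^2\ell_*\to0$, $\theta/\sigma\to0$ and $c\to1$. Define
$$g=\frac{1_\Omega*p_s}{\sqrt{p_\theta}},\qquad M=\frac{e^{c\beta\ell}}{p_\theta(0)}.$$
The radius of $\Omega$ is much larger than $1/s$, so $\|1_\Omega*p_s-1_\Omega\|_1=o(V)$. Both functions take values in $[0,1]$, and hence
$$\|g^2p_\theta-1_\Omega\|_2^2=o(V). \tag{7}$$

Completing the square gives
$$\frac{p_s(\xi-\zeta)}{\sqrt{p_\theta(\xi)}}=\frac{c^{d/2}e^{\pi^2c\theta^2|\zeta|^2}}{\sqrt{p_\theta(0)}}\;p_\sigma(\xi-c\zeta).$$
Integrating over $\zeta\in\Omega$ shows that $g=g_0*p_\sigma$ with $0\le g_0\le\sqrt M\,1_{c\Omega}$. Therefore
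$$\|g\|_\infty^2\le M,\qquad\|g\|_2^2\le c^dMV,\qquad|\check g|\le c^d\sqrt M\,V\,k_\sigma. \tag{8}$$

Define $G:L^2(X')\to L^2(X)$ by $Gf=(\check g*f)|_X$. By (8), $\|G\|^2\le M$ and $\|G\|_{\rm HS}^2=O(MV)$.

Let $\rho$ be a positive measure of mass at most $e^{O(\ell_*)}$. Since $\check g$ is real and even, $G^*T_X[\check\rho]G$ has kernel
$$\iint_{X\times X}\check g(x-a)\,\check\rho(a-b)\,\check g(b-y)\,da\,db,\qquad x,y\in X'.$$
The same integral over $\mathbb R^d\times\mathbb R^d$ equals $(g^2\rho)^\vee(x-y)$. Let $r_0>0$ be the distance from $X'$ to the complement of $X$. By (8), the two integrals differ by at most $e^{O(\ell_*)}e^{-r_0^2/4\sigma^2}=o(1)$. Thus
$$\big\|G^*T_X[\check\rho]G-T_{X'}[(g^2\rho)^\vee]\big\|_{\rm HS}=o(1). \tag{9}$$
Put $P=T_{X'}[\check1_\Omega]$. Taking $\rho=p_\theta$ and using (7) gives
$$\|G^*\mathcal KG-P\|_{\rm HS}=o(\sqrt V),\qquad\|P\|_{\rm HS}^2=(|X'|+o(1))V. \tag{10}$$

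#### A.5.2 Transferring the Error

We claim that under either error criterion,
$$\|G^*\tilde{\mathcal K}G-P\|_{\rm HS}=o(\sqrt V). \tag{11}$$
By (10), it suffices to bound $J=G^*(\tilde{\mathcal K}-\mathcal K)G$.

For uniform error,
$$\|J\|_{\rm HS}\le M|X|\epsilon=O\big(\theta^{-d/2}e^{-(1-c\beta)\ell}\big)=o(\sqrt V).$$

For spectral error, let $H=G^*(\mathcal K+\lambda I)G$. Then $\eta H\pm J\succeq0$. The trace of the product of these two operators is nonnegative, so $\|J\|_{\rm HS}\le\eta\|H\|_{\rm HS}$. Since $\lambda M=e^{-(1-c\beta)\ell}\to0$,
$$\|H\|_{\rm HS}\le O(\sqrt V)+\lambda\|G\|\,\|G\|_{\rm HS}=O(\sqrt V).$$
As $\eta\to0$, this proves (11).

#### A.5.3 Counting

*Unrestricted features.* Suppose $\tilde{\mathcal K}$ has rank $N$. By (11) and the Eckart–Young theorem, the squares of the eigenvalues of $P$ after the first $N$ sum to $o(V)$. Since $0\preceq P\preceq I$, (10) gives $N\ge(|X'|-o(1))V$. Letting $\beta\to1$ gives $N\ge(1-o(1))|X|V_\ell$.

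*Fourier features.* Suppose $\tilde k=\check\mu$, where $\mu$ is positive and has $N$ atoms. We may assume $N=O(V)$. Under the uniform criterion, $\mu$ has mass at most $1+\epsilon$. Under the spectral criterion, its mass is
$$\operatorname{tr}\tilde{\mathcal K}/|X|\le N\|\tilde{\mathcal K}\|/|X|=O(V).$$
So (9) applies to $\mu$ in both cases. The function $\phi=(g^2\mu)^\vee$ is a Fourier kernel with $N$ features. Equations (3), (9) and (11) give
$$\int|X'\cap(X'+\tau)|\,|\phi-\check1_\Omega|^2d\tau=o(V).$$
The weight $|X'\cap(X'+\tau)|$ has a positive lower bound on $\beta^2K\subset\operatorname{int}(X'-X')$. Propositions 2 and 3 now give $N\ge(\beta^{2d}\Delta(K)-o(1))V$. Let $\beta\to1$. ∎

### A.6 Proof of Theorem 2: Upper Bounds

Fix $\delta>0$, and let $L$ be a critical lattice dilated by $1+\delta$. Constants below may depend on $X$ and $\delta$. Poisson summation gives
$$\sum_{l\in L}k_\theta(\tau+l)=\sum_{\xi\in L^*}a_\xi\cos(2\pi\xi\cdot\tau),\qquad a_\xi=\frac{p_\theta(\xi)}{\det L}.$$
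For $\tau\in K$, the terms with $l\ne0$ sum to $O(e^{-c_0/\theta^2})$ for some $c_0>0$. This aliasing error is $o(\epsilon)$ in (a) and $o(\eta\lambda)$ in (b).

Keep all terms with $\xi\in\Omega_{(1+\delta)\ell}$. They form a real Fourier kernel with
$$(1+o(1))(1+\delta)^{3d/2}\Delta(K)V_\ell \tag{12}$$
features. We show that the remaining terms need only $o(V_\ell)$ further features. Letting $\delta\to0$ then gives the stated counts.

#### A.6.1 Spectral Error

The translates of $X$ by $L$ are disjoint. Parseval's identity therefore gives $\sum_{\xi\in L^*}|\hat f(\xi)|^2=\det L\,\|f\|^2$ for $f\in L^2(X)$. So the remaining terms form an operator of norm at most
$$p_\theta(0)e^{-(1+\delta)\ell}=\lambda e^{-\delta\ell}=o(\eta\lambda).$$
Dropping them leaves $\|\tilde{\mathcal K}-\mathcal K\|=o(\eta\lambda)$, which implies (2).

For unrestricted features, cover $X$ by nonoverlapping cubes $Q_1,\dots,Q_b$ of total volume at most $|X|+\delta$. Cubes tile, so $\Delta(Q_i-Q_i)=|Q_i|$. The construction above approximates $T_{Q_i}[k_\theta]$ to within $o(\eta\lambda)$ by an operator of rank at most $(1+o(1))(1+\delta)^{3d/2}|Q_i|V_\ell$.

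Suppose each piece $f_i=f1_{Q_i}$ of $f\in L^2(X)$ lies in the null space of the corresponding approximant. Then
$$\langle\mathcal Kf,f\rangle\le b\sum_i\langle\mathcal Kf_i,f_i\rangle=o(\eta\lambda)\|f\|^2.$$
By the min-max principle, the number of eigenvalues of $\mathcal K$ above $\eta\lambda$ is at most the sum of these ranks. Keeping only those eigenvalues gives an operator satisfying (2). Letting $\delta\to0$ gives rank at most $(1+o(1))|X|V_\ell$.

#### A.6.2 Uniform Error

We use the following rounding theorem, which combines Spencer (1985) with Lovász et al. (1986).

> Let $\mathbf A$ have at most $n$ rows and at most $n$ columns, with entries in $[-1,1]$. For every real vector $y$, there is a vector $z$ with $z_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ and $\|\mathbf A(z-y)\|_\infty\le C\sqrt n$, where $C$ is absolute.

Split the remaining frequencies into shells
$$H_t=L^*\cap(\Omega_{t+1}\setminus\Omega_t),\qquad t=(1+\delta)\ell+j,\quad j=0,1,2,\dots$$
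A shell has at most $n_t=Ct^{d/2}\theta^{-d}$ points, and total weight $m_t\le Ct^{d/2}e^{-t}$. The shells with $j>d\log(1/\theta)$ have total weight
$$O\big(\ell_*^{d/2}\theta^de^{-(1+\delta)\ell}\big)=o(\epsilon),$$
so we drop them.

Consider any other shell. In the coordinates of $L$, a trigonometric polynomial with frequencies in $H_t$ has degree $O(\sqrt t/\theta)$. By Bernstein's inequality, its supremum is at most twice its maximum on a regular grid containing $0$. After enlarging $C$, this grid has at most $n_t$ points.

Apply the rounding theorem to the matrix with entries $\cos(2\pi\xi\cdot\tau)$, for $\tau$ in the grid and $\xi\in H_t$, with
$$y_\xi=a_\xi/h_t,\qquad h_t=\theta^dt^{d/2+2}e^{-t}.$$
The new weights $h_tz_\xi$ are nonnegative. They change the contribution of the shell, uniformly in $\tau$, by at most
$$Ch_t\sqrt{n_t}\le C\theta^{d/2}t^{3d/4+2}e^{-t}.$$
Summed over the shells, this is $O(\epsilon\,\ell^{3d/4+2}e^{-\delta\ell})=o(\epsilon)$.

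The row $\tau=0$ shows that the number of nonzero new weights in the shell is at most
$$\sum_\xi z_\xi\le m_t/h_t+C\sqrt{n_t}\le C\theta^{-d}t^{-2}+C\sqrt{n_t}.$$
Summed over the retained shells, this is
$$O(\theta^{-d})+O\big(\theta^{-d/2}\ell_*^{d/4}\log(1/\theta)\big)=o(V_\ell).$$
Each retained cosine costs two features. Together with (12), this gives a real Fourier kernel with uniform error $o(\epsilon)$ and the required number of features. ∎
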